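# Biases make exponential width necessary in the mean field limit of weight-tied autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen proved that stochastic gradient descent (SGD) on a two-layer weight-tied autoencoder follows its mean field limit once the width $N$ and the inverse step size $1/\epsilon$ are polynomial in the dimension $d$. The standard argument would require $\exp(d)$. His model has no biases, and we show that the result depends on this omission.

We give each neuron of a logistic autoencoder a trainable bias, initialized at zero, and train on isotropic Gaussian data. The mean field limit does not change. Nevertheless, above an explicit initialization scale, networks of arbitrarily large polynomial size leave it in vanishing time. For weights initialized on a sphere we find the exact thresholds for following the limit up to time $T$. They are $N=e^{I_1(T)d}$ and $1/\epsilon=e^{I_2(T)d}$, with explicit exponents $0<I_1(T)<I_2(T)$. For Nguyen's Gaussian initialization, we prove that width $\exp(d^{1/4})$ is still insufficient.

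## 1 Introduction

Weight-tied autoencoders with logistic units were a building block of early deep learning [VLL+10]. They are also among the few nonlinear networks whose feature learning can be computed. Nguyen [Ngu21] did so in the mean field limit, where the width $N$ tends to infinity and the step size $\epsilon$ tends to zero.

The value of such a computation depends on how large the network must be. In dimension $d$ the model has Lipschitz constants of order $d$, so the standard propagation of chaos argument asks for exponentially many neurons. The main technical result of [Ngu21] is that polynomially many suffice.

That result concerns a network without biases. Here we restore the encoder biases:
$$\hat x(x)=\frac1N\sum_{i=1}^N w_i\,\sigma(w_i\cdot x+b_i),\qquad \sigma(y)=\frac1{1+e^{-y}}.\tag{1}$$
They start at zero and have the same learning rate as the weights. At infinite width they never move, and the limit is that of the bias-free model. We show that at finite width they bring back the exponential requirement. The example needs no tuning: the data are isotropic Gaussian, and the initialization scale only has to exceed a threshold.

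Our results have three limitations.

- The exact exponents are proved for spherical initialization. For Gaussian initialization we obtain only a stretched exponential lower bound.
- We assume that $N$ and $1/\epsilon$ exceed a fixed polynomial in $d$, which is the regime where a theorem like Nguyen's would apply.
- We follow SGD until it is a constant away from the limit, and do not describe it afterwards.

Random initial biases and a shared decoder bias are natural directions for future study.

### 1.1 Relation with the literature

**Training dynamics of autoencoders.** For Gaussian initialization and $b_i\equiv0$, the model (1) is covered by [Ngu21, Theorem 15]. That theorem needs $N\gg d^4$ and $\epsilon\ll d^{-6}$, up to logarithms. Later works treat a bounded number of neurons [RG22], width proportional to dimension [SKHM23], and the mean field limit of bottleneck architectures [DBEM26]. We know of no earlier lower bound, superpolynomial in $d$, on the width an autoencoder needs to follow its limit.

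**Upper bounds in mean field theory.** On bounded time intervals, networks with dimension-free regularity follow their limit at a width independent of $d$ [MMM19]. Longer times are treated in [GWB25, GB26]. In particular, Glasgow and Bruna [GB26] obtain bounds uniform in time when the square root of the limiting loss is integrable, with a prefactor exponential in a regularity constant. Our limiting loss decays exponentially, but the analogous constant is of order $d$.

**Lower bounds in mean field theory.** Han-Kwan and Nguyen [HN16] showed that the mean field approximation of a Vlasov system can fail at times logarithmic in $N$ near an unstable equilibrium.

The closest work is that of Wang and Yang [WY26]. They fix a two-point data set and use either a custom activation or a tuned three-atom initial law, with a slowly decaying loss. The network then deviates from its limit by a power of $1/\log N$, at times that diverge with $N$. The mechanism behind our width bound already appears there: a sampling imbalance starts a motion whose linear effect on the output cancels, and whose quadratic effect lowers the loss. They also find that this motion grows more slowly than a spread among neurons.

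Our question concerns dimension rather than time. The deviation is a constant, it occurs on a bounded interval, and it persists up to width exponential in $d$. We also determine the threshold for the SGD noise. Our passage from linear to nonlinear instability follows the general scheme of [GS95, Gre00].

### 1.2 Organization

Section 2 describes the model and the results informally. Section 3 states and proves the theorem for spherical initialization. Section 4 treats Gaussian initialization. Appendix A lists the standard inequalities that we use.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian variable. An *array* is a family $f=(f_i)_{i\le N}$ of scalars or vectors. We put $\langle f\rangle=N^{-1}\sum_if_i$ and $\|f\|_p=\langle|f|^p\rangle^{1/p}$, and write $\|\cdot\|_{p\to p'}$ for the associated operator norms. For a function of the input, $\|e\|=(\mathbb E|e(x)|^2)^{1/2}$.

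Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. Constants $C,c>0$, and those hidden in $\lesssim$ and $O(\cdot)$, do not depend on $d$, $N$ or $\epsilon$.

## 2 Main contributions: An overview

### 2.1 The model and its mean field limit

The data are $x\sim\mathsf N(0,I_d/d)$, and $\mathrm{RecErr}=\frac12\mathbb E|\hat x(x)-x|^2$. Let $\eta=\epsilon d$. Step $k$ draws a fresh sample $x=x^k$, forms $r=\hat x(x)-x$, and updates
$$\begin{aligned}w_i&\leftarrow w_i-\eta\big[\sigma(w_i\cdot x+b_i)\,r+\sigma'(w_i\cdot x+b_i)(w_i\cdot r)\,x\big],\\ b_i&\leftarrow b_i-\eta\,\sigma'(w_i\cdot x+b_i)(w_i\cdot r).\end{aligned}\tag{2}$$
Time is $t=k\epsilon$. This is the unregularized SGD of [Ngu21, Section 2.3] for the parameter $\theta_i=(w_i,b_i)/\sqrt d$.

Let $\omega,\omega_1,\dots,\omega_N$ be independent and uniform on the sphere of radius $\sqrt d$. We take $b_i^0=0$, and either $w_i^0=r_0\omega_i$ (*spherical* initialization) or $w_i^0\sim\mathsf N(0,r_0^2I_d)$ independently (*Gaussian* initialization).

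The function $\varphi=\sigma-\frac12$ is odd. With weights $s\omega$ and zero biases, the infinite network computes
$$f_s(x)=\mathbb E_\omega[s\omega\,\varphi(s\omega\cdot x)]=x+\lambda_s(|x|)\,x,\qquad \lambda_s(\varrho)=s^2\!\int_0^1\!\mathbb E\big[\omega_{(1)}^2\varphi'(\tau s\varrho\,\omega_{(1)})\big]d\tau-1,\tag{3}$$
where $\omega_{(1)}$ is the first coordinate of $\omega$. For bounded $s$, the function $\lambda_s$ is bounded and Lipschitz, uniformly in $d$.

In the mean field dynamics a neuron moves with velocity $-d\,\nabla\Psi_s$, where
$$\Psi_s(w,b)=\mathbb E\big[\varphi(w\cdot x+b)(w\cdot x)\,\lambda_s(|x|)\big].\tag{4}$$
This potential is radial in $w$ and even in $b$. The biases therefore stay at zero, and the radius obeys $\dot s=-G(s)$ with $G(s)=\omega\cdot\nabla_w\Psi_s(s\omega,0)$. For Gaussian initialization the same holds with $\lambda_s$ averaged over the radii.

Define
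$$h(s)=\mathbb E\,\varphi'(sg),\qquad a(s)=sh(s)=\mathbb E[g\varphi(sg)],\qquad m(s)=s\,a(s).$$
The gain $m$ increases from $0$ to $\infty$. Let $s_*$ solve $m(s_*)=1$. As $d\to\infty$, we have $\lambda_s(|x|)\to m(s)-1$ in $L^2$ and $G\to(m-1)m'$, locally uniformly in $s$. The limiting radius and reconstruction error are thus given by
$$\dot s=-(m(s)-1)\,m'(s),\qquad s(0)=r_0,\qquad \bar R(t)=\tfrac12\big(m(s(t))-1\big)^2.\tag{5}$$

### 2.2 Main results

For $s>s_*$, put
$$\gamma(s)=-(m(s)-1)\,s\,h'(s)>0,\qquad H(s)=\begin{pmatrix}-1/4&-a/2\\-a/2&\gamma-a^2\end{pmatrix}.\tag{6}$$
The characteristic polynomial of $H$ is $(p+\frac14)(p-\gamma)+a^2p$. It is positive at $p=\gamma$. Since $a^2\le\frac1{2\pi}<\frac16$, it is negative at $p=\frac35\gamma$. Hence $H$ has one eigenvalue below $-\frac14$ and one eigenvalue $\nu(s)$ with
$$\tfrac35\gamma<\nu<\gamma.\tag{7}$$
Our exponents are
$$I_1(T)=2\int_0^T\nu(s(t))\,dt,\qquad I_2(T)=2\int_0^T\gamma(s(t))\,dt=2\int_{s(T)}^{r_0}\frac{-sh'(s)}{m'(s)}\,ds.$$

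**Result 1** (Spherical initialization – Informal). *Let $r_0>s_*$. SGD follows (5) on $[0,T]$ if $N$ exceeds $e^{I_1(T)d}$ and $1/\epsilon$ exceeds $e^{I_2(T)d}$, both by exponential factors. If either falls short by an exponential factor, the reconstruction error drops a constant below $\bar R$ before time $T$.*

**Result 2** (Gaussian initialization – Informal). *Let $r_0\ge4$ and $N\le\exp(d^{1/4})$. The reconstruction error drops a constant below $\bar R$ within time $O(d^{-1}\log N)$, even if the step size is superexponentially small.*

The exact statements are Theorems 3 and 7. We make three observations.

**Why the biases move.** When $s>s_*$ the output is too large. A bias of either sign moves a neuron to a flatter part of the sigmoid and reduces the gain. Zero is therefore a local maximum of the potential, and small biases grow at rate $\gamma d$. The limit stays at this maximum by symmetry. The finite network leaves it and learns faster.

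**Two seeds give two exponents.** At finite width the mean weight $v=\langle w\rangle$ has norm of order $\sqrt{d/N}$, and the output contains the constant $v/2$. This excites biases of the form $b_i=\omega_i\cdot\beta$. Such biases also add a constant to the output, which the network resists, and the pair $(v,\beta)$ grows at the reduced rate $\nu d$. SGD noise excites patterns that are nonlinear in $\omega_i$. These hardly affect the output to first order, and they grow at the full rate $\gamma d$.

**Which hypothesis is lost.** The general theorem [Ngu21, Theorem 7] lets most regularity constants be polynomial in $d$. Its assumption [A.3], however, asks for a dimension-free Lipschitz bound on the force acting on one neuron. In our example that Lipschitz constant is at least of order $d$.

### 2.3 Technical challenge

A perturbation of size $e^{-cd}$ has to be followed until it reaches constant size. The width seed grows at rate $\nu$, while errors of approximation can grow at the larger rate $\gamma$. A relative error of any polynomial order could therefore overtake the main term. The errors that feed the faster modes must be bounded by a power of the amplitude greater than $\gamma/\nu$.

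Two facts make this possible. First, by parity, a perturbation of the weights affects the biases at linear order only through its mean. Second, the force on a bias is steepest at zero, up to $o(1)$. This controls the neurons whose biases become large early, and lets us work with averages over exponentially many neurons.

## 3 Setting with spherical initialization

### 3.1 Theorem statement

**Theorem 3.** *Fix $r_0>s_*$ and $T>0$. There are constants $K,C,c>0$ such that the following holds for spherical initialization. Suppose that $N$ and $1/\epsilon$ lie in $[d^K,e^{d^2}]$, and that*
$$d^{-1}\log N\to\alpha_1\in[0,\infty],\qquad d^{-1}\log(1/\epsilon)\to\alpha_2\in[0,\infty].$$
*Let $t_*=\inf\{t\ge0:\ I_1(t)\ge\alpha_1\text{ or }I_2(t)\ge\alpha_2\}$.*

**[B.1]** *If $T<t_*$, then in probability*
$$\max_{k\le T/\epsilon}\Big(\big|\mathrm{RecErr}_k-\bar R(k\epsilon)\big|+d^{-1/2}\|w^k-s(k\epsilon)\omega\|_2+\|b^k\|_2\Big)\to0.$$

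**[B.2]** *If $T>t_*$, there is a random step $k_*$ with $k_*\epsilon\to t_*$ in probability such that, w.h.p.,*
$$\mathrm{RecErr}_{k_*}\le\bar R(k_*\epsilon)-c,\qquad k_*\epsilon\le Cd^{-1}\log\min(N,1/\epsilon).$$

### 3.2 Proof of Theorem 3

#### Step 0: Preliminaries

Let $n=\lfloor T/\epsilon\rfloor$, $s_0=r_0$ and $s_{k+1}=s_k-\epsilon G(s_k)$. By Gronwall's lemma, $\max_{k\le n}|s_k-s(k\epsilon)|\to0$. In particular, the $s_k$ lie in a fixed compact interval $\mathcal S\subset(s_*,\infty)$.

Let $q_s(b)=-\partial_b\Psi_s(s\omega,b)$. By Stein's lemma, uniformly in $b$ and $s\in\mathcal S$,
$$q_s'(b)=-(m(s)-1)\,s^2\,\mathbb E\,\varphi'''(b+sg)+o(1).$$
The logistic density $\varphi'$ has a positive Fourier transform. So does $b\mapsto-\mathbb E\varphi'''(b+sg)$, which is therefore largest, and positive, at $b=0$. Since $h'(s)=s\,\mathbb E\varphi'''(sg)$, this proves $\gamma>0$ and
$$q_s(0)=0,\qquad |q_s'|+|q_s''|\le C,\qquad q_s'(0)=\gamma(s)+o(1),\qquad \sup_bq_s'(b)\le\gamma(s)+o(1).\tag{8}$$
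Fix a sequence $o_d\to0$, with $o_d\ge d^{-1/8}$, that bounds these $o(1)$ terms. Put
$$\gamma_k=q_{s_k}'(0),\qquad \nu_k=\nu(s_k),\qquad \Pi_k=\prod_{l<k}(1+\eta\gamma_l).$$

Let $P$ be the orthogonal projection of scalar arrays onto $\{(\omega_i\cdot y)_i:y\in\mathbb R^d\}$, and let $P^\perp=I-P$. Define $(\mathcal Kb)_i=N^{-1}\sum_j\mathsf k_s(\omega_i,\omega_j)b_j$, where
$$\mathsf k_s(\omega,\omega')=s^2(\omega\cdot\omega')\operatorname{Cov}_x\big(\varphi'(s\omega\cdot x),\varphi'(s\omega'\cdot x)\big).$$
Finally let $\vartheta_{ij}=\omega_i\cdot\omega_j/d$, $\psi(y)=y\varphi'(y)$, and $\zeta_s(x)_i=-\psi(s\omega_i\cdot x)\lambda_s(|x|)$. The array $\zeta_s(x)$ is the bias noise at the mean field state. It is odd in $x$, so it has mean zero.

We use three lemmas, whose proofs are deferred to Section 3.3.

**Lemma 4** (Initialization). *For $K$ large, the following hold w.h.p., for all $s\in\{s_0,\dots,s_n\}$, all $y\in\mathbb R^d$ and all arrays $u$.*

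*(a) $\|\omega\cdot y\|_4\lesssim|y|$, $\ \|\langle\omega\omega^\top\rangle-I\|_{\rm op}\le1/d$, and $\max_iN^{-1}\sum_j\vartheta_{ij}^6\lesssim d^{-3}$.*

*(b) $\frac12\le|\langle\omega\rangle|\sqrt{N/d}\le2$. For $f\in\{\varphi,\psi\}$, $\ \|\langle\omega f(s\omega\cdot x)\rangle-\mathbb E_\omega[\omega f(s\omega\cdot x)]\|\lesssim\sqrt{d/N}$.*

*(c) $\|\langle u\,\varphi(s\omega\cdot x)\rangle\|\lesssim d^{-1/4}\|u\|_2$.*

*(d) $\|\mathcal K\|_{2\to\infty}\lesssim d^{-1/2}$, $\ \|P^\perp\mathcal K\|_{2\to4}\lesssim d^{-5/4}$, and $\|P^\perp\mathcal KP\|_{2\to2}\le N^{-7/16}$.*

We condition on this event from now on. By (a), duality and Minkowski's inequality, for every scalar array $f$ and vector function $e$,
$$|\langle\omega f\rangle|\lesssim\|f\|_{4/3},\qquad \|Pf\|_4\lesssim|\langle\omega f\rangle|,\qquad \big\|(\|\omega_i\cdot e\|)_i\big\|_4\lesssim\|e\|.\tag{9}$$

**Lemma 5** (One step). *Given $L_1,L_2$, let $\delta$ be small and $d$ large. Consider a state $w_i=s\omega_i+u_i$, $b=\tilde b+z$ with $s\in\{s_0,\dots,s_n\}$, and put*
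$$v=\langle w\rangle,\qquad \beta=\langle\omega b\rangle,\qquad \mu=v/2+a(s)\beta.$$
*Suppose that for some $A\in[\sqrt{d/N},2\delta]$, with $\rho=A^{1/8}+o_d$,*
$$|v|+\|\tilde b\|_4\le L_1A,\qquad \|z\|_2\le A^{7/4},\qquad \|u\|_2\le L_2A,\qquad \|u\|_4\le L_2\rho A^{7/8}.\tag{10}$$
*Let $\eta U^w,\eta U^b$ be the increments in (2), and let $F^w=\mathbb EU^w$, $F^b=\mathbb EU^b$. Then:*

*(a) $\|F^w+G(s)\omega/d\|_2\lesssim A$ and $\|F^w+G(s)\omega/d\|_4\lesssim\rho A^{7/8}$, with constants independent of $L_2$.*

*(b) $\langle F^w\rangle=-\mu/2+O(\rho A)$.*

*(c) $\|F^b-q_s(b)+a(s)\,\omega\cdot\mu+\mathcal Kb\|_2=O(\rho A^{7/4})$.*

*(d) $\mathrm{RecErr}=\frac12(m(s)-1)^2+\frac12|\mu|^2-\frac12\gamma(s)\|b\|_2^2+O(\rho A^2)+o(1)$.*

*(e) $\mathbb E\|U^w\|_4^2+\mathbb E\|U^b\|_4^2=O(1)$ and $\mathbb E\|U^b-\zeta_s(x)\|_4^2=O(dA^{7/4})$.*

*None of the constants depends on $\delta$.*

**Lemma 6** (Noise seed). *Let $S_k=\sum_{l<k}\eta\,\Pi_{l+1}^{-1}P^\perp\zeta_{s_l}(x^l)$, and let $f$ be a scalar array determined by the initialization. W.h.p., $\max_{k\le n}\|S_k\|_4\le C\sqrt\eta$, and for all $k\le n$ with $\eta k\ge\log\log d$,*
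$$\|S_k\|_2\ge c\sqrt\eta,\qquad |\langle S_kf\rangle|=o(\sqrt\eta)\|f\|_2.$$

#### Step 1: The decomposition and the amplitude

Let $u^k=w^k-s_k\omega$, and define $v_k,\beta_k,\mu_k$ as in Lemma 5. Let $M^w_k,M^b_k$ be the martingale parts $\sum_{l<k}\eta(U_l-F_l)$ of the weights and biases. Put
$$Z_k=\big(v_k-\langle M^w_k\rangle,\ \beta_k-\langle\omega M^b_k\rangle\big)\in\mathbb R^d\times\mathbb R^d.$$
Let $Y_k,X_k\in\mathbb R^d$ be the components of $Z_k$ along the unstable and stable unit eigenvectors of $H(s_k)$, chosen to be smooth in $s$.

We split the biases as $b^k=\tilde b^k+z^k$ with $\tilde b^k=Pb^k+\xi^k$, where $\xi^0=0$ and
$$\xi^{k+1}=(1+\eta\gamma_k)\xi^k-\eta P^\perp\mathcal K\xi^k+P^\perp(M^b_{k+1}-M^b_k).\tag{11}$$
Both $\xi^k$ and $z^k$ lie in the range of $P^\perp$.

Set $B_0=\sqrt\eta$, $B_k=B_0\Pi_k$ and $A_0=2r_0\sqrt{d/N}+d^2\sqrt\eta$. With $\rho_k=A_k^{1/8}+o_d$, define the amplitude by
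$$A_{k+1}=\max\big\{(1+\eta\nu_k-\eta\sqrt{\rho_k})A_k,\ |Y_{k+1}|,\ B_{k+1}\big\}.\tag{12}$$

We say that step $k$ is *good* if (10) holds with $A=A_k$, and $A_k\le A_0\Pi_k$. Step $0$ is good. Let $k_*$ be the first step that is not good, or has $A_k\ge\delta$, or equals $n$. This is a stopping time.

Consider also the martingale $D_k=\sum_{l<k}\Pi_{l+1}^{-1}(M^b_{l+1}-M^b_l-\eta\zeta_{s_l}(x^l))$. Lemmas 5(e) and 8(b) give
$$\mathbb E\max_{k\le k_*}\big(\|M^w_k\|_4^2+\|M^b_k\|_4^2\big)=O(\eta^2n)=O(\eta d),$$
$$\mathbb E\max_{k\le k_*}\|D_k\|_4^2=O\Big(\sum_l\eta^2dA_0^{7/4}\Pi_l^{-1/4}\Big)=O(\eta\, dA_0^{7/4})=o(\eta).$$
Hence, w.h.p.,
$$\max_{k\le k_*}\big(\|M^w_k\|_4+\|M^b_k\|_4\big)\le d^{-1/8}A_0,\qquad \max_{k\le k_*}\|D_k\|_4=o(\sqrt\eta).\tag{13}$$
We work on this event and that of Lemma 6.

#### Step 2: Step $k_*$ is good

We choose $L_1$, then $L_2$, then $\delta$, and finally take $d$ large. Lemma 5 applies at every step $k<k_*$.

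*The pair $(v,\beta)$.* Write $\check b=\min(1,|b|)$. By (10),
$$\|b\|_2\lesssim A,\qquad \|\check b\|_4\le\|\tilde b\|_4+\|z\|_2^{1/2}\lesssim A^{7/8}.\tag{14}$$
By (8), $|q_{s_k}(b)-\gamma_kb|\lesssim\check b|b|$, and $\|\check b\,b\|_{4/3}\lesssim A^{15/8}$. Lemma 5(c), Lemma 4(a,d) and (9) then give $\langle\omega F^b\rangle=\gamma\beta-a\mu+O(\rho A)$. With Lemma 5(b) and (13), we obtain
$$Z_{k+1}=Z_k+\eta H(s_k)Z_k+O(\eta\rho_kA_k).\tag{15}$$
The eigenvectors change by $O(\eta/d)$ in one step. Therefore
$$Y_{k+1}=(1+\eta\nu_k)Y_k+O(\eta\rho_kA_k),\qquad |X_{k+1}|\le(1-\eta/4)|X_k|+O(\eta\rho_kA_k).\tag{16}$$

For small $\delta$, (7) gives $\frac35\gamma_k\le\nu_k-\sqrt{\rho_k}$ and $\nu_k+\sqrt{\rho_k}\le\gamma_k-c$. Since $|Y_k|,B_k\le A_k$, (12) and (16) yield
$$(1+\tfrac35\eta\gamma_k)A_k\le A_{k+1}\le\max\big\{(1+\eta\nu_k+\eta\sqrt{\rho_k})A_k,\ B_{k+1}\big\}\le(1+\eta\gamma_k)A_k.\tag{17}$$
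Thus $A_k\le\min(2\delta,A_0\Pi_k)$ for $k\le k_*$. As $\rho_kA_k$ is increasing, (16) also gives
$$|X_k|\le A_0+O(\rho_kA_k).\tag{18}$$
Consequently $|v_k|,|\beta_k|\le4A_k$ for $k\le k_*$.

*The array $\xi$.* By (11),
$$\xi^k/\Pi_k=S_k+P^\perp D_k-\sum_{l<k}\eta\,\Pi_{l+1}^{-1}P^\perp\mathcal K\xi^l.$$
Since $\eta n\le Td$, Lemma 4(d) bounds the last sum in $\|\cdot\|_4$ by $Cd^{-1/4}\max_{l<k}\|\xi^l\|_2/\Pi_l$. By induction, using Lemma 6 and (13),
$$\max_{k\le k_*}\|\xi^k/\Pi_k-S_k\|_4=o(\sqrt\eta).\tag{19}$$
Hence $\|\xi^k\|_4\le CB_k$. By (9), $|v_k|+\|\tilde b^k\|_4\le CA_k$, with $C$ independent of $L_1$ and $L_2$. This fixes $L_1$.

*The weights.* We have $u^k=M^w_k+\sum_{l<k}\eta(F^w_l+G(s_l)\omega/d)$. Apply Lemma 5(a) and sum, using the geometric growth in (17). This gives $\|u^k\|_2\le CA_k$ and $\|u^k\|_4\le C\rho_kA_k^{7/8}$, with $C$ independent of $L_2$. This fixes $L_2$.

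*The remainder.* Subtract (11) from the update of $P^\perp b$. By Lemma 5(c), with all terms on the right taken at step $k$,
$$z^{k+1}=P^\perp\big[z+\eta\big(q(\tilde b+z)-q(\tilde b)\big)\big]+\eta P^\perp\big[q(\tilde b)-q'(0)\tilde b\big]-\eta P^\perp\mathcal K(Pb+z)+O(\eta\rho A^{7/4}).\tag{20}$$
We bound the terms in $\|\cdot\|_2$. By (8), the first is at most $(1+\eta\sup q')\|z\|_2$, and the second is $O(\eta\|\tilde b\|_4^2)=O(\eta A^2)$. The third is $O(\eta\rho A^{7/4})$ by Lemma 4(d), because $N^{-7/16}\le A^{7/8}$. Since $\frac35\cdot\frac74>1$,
$$\|z^{k+1}\|_2\le\big(1+\eta\gamma_k+O(\eta\rho_k)\big)A_k^{7/4}\le(1+\tfrac35\eta\gamma_k)^{7/4}A_k^{7/4}\le A_{k+1}^{7/4}.$$

So step $k_*$ is good, and either $k_*=n$ or $A_{k_*}\in[\delta,2\delta]$.

#### Step 3: Claim [B.1] and the departure time

The geometric growth of $A_k$ gives $\sum_{l<k_*}\eta\sqrt{\rho_l}=o(d)$. Iterating (12) and (17), we find
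$$A_k=e^{o(d)}\max\big\{A_0e^{dI_1(k\epsilon)/2},\ B_0e^{dI_2(k\epsilon)/2}\big\}.$$
Since $I_1\le I_2$, it follows that, uniformly in $k\le k_*$,
$$\frac2d\log A_k=\max\Big\{I_1(k\epsilon)-\frac{\log N}d,\ \ I_2(k\epsilon)-\frac{\log(1/\epsilon)}d\Big\}+o(1).\tag{21}$$

If $T<t_*$, then $A_k\le e^{-c'd}$ throughout for some $c'>0$, so $k_*=n$. Claim [B.1] follows from (10) and Lemma 5(d).

If $T>t_*$, then (21) forces $k_*<n$ and $k_*\epsilon\to t_*$, because $I_1$ and $I_2$ are continuous and strictly increasing. By (17), $\eta k_*$ is of order $\log(1/A_0)$. This gives the upper bound on $k_*\epsilon$ in [B.2], and also $\eta k_*\ge cK\log d$.

#### Step 4: Claim [B.2]

We first show that the amplitude is attained by the dynamics:
$$|Y_{k_*}|+B_{k_*}\ge cA_{k_*},\tag{22}$$
with $c$ independent of $\delta$.

Let $l$ be the last step up to $k_*$ with $A_l\in\{|Y_l|,B_l\}$, or $l=0$ if there is none. After step $l$, the maximum in (12) is its first entry. Recall that $Z_0=(r_0\langle\omega\rangle,0)$. The unstable eigenvector of $H$ has a nonzero first entry, so $|Y_0|\ge c\sqrt{d/N}$. By the definition of $A_0$, one of the following two cases holds.

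- Suppose $|Y_l|\ge cA_l$. For $j\ge l$, (16) shows that $y_j=|Y_j|/A_j$ satisfies
$$y_{j+1}\ge\frac{(1+\eta\nu_j)y_j-O(\eta\rho_j)}{1+\eta\nu_j-\eta\sqrt{\rho_j}}.$$
The right side is at least $y_j$ when $y_j\ge c$ and $\delta$ is small. Hence (22) holds.

- Otherwise $B_l=A_l$, or $l=0$ and $B_0\ge cd^{-2}A_0$. After step $l$, the ratio $B_j/A_j$ grows by a factor of at least $1+c\eta$ per step. Since $\eta k_*\ge cK\log d$, (22) holds for $K$ large.

At step $k_*$, Lemma 6 and (19) give $\|\xi\|_2\ge cB$. Also $\|b\|_2^2=|\beta|^2+\|\xi\|_2^2+O(\rho A^2)$. The quadratic form of $H$ at $(v,\beta)$ equals $\gamma|\beta|^2-|\mu|^2$. Lemma 5(d), with (13), (18) and (22), therefore gives
$$\begin{aligned}\mathrm{RecErr}_{k_*}-\bar R(k_*\epsilon)&\le-\tfrac\nu2|Y|^2+C|X|^2-\tfrac\gamma2\|\xi\|_2^2+O(\rho A^2)+o(1)\\&\le-cA^2+O(\rho A^2)+o(1).\end{aligned}$$
For small $\delta$ and large $d$, this is at most $-c\delta^2/2$. ∎

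### 3.3 Proofs of auxiliary lemmas

**Proof of Lemma 4.** Apply Lemma 8(a) with $t=d^2$. An average of $N$ independent Hilbert space vectors of norm at most $Cd^2$ is then within $Cd^4N^{-1/2}$ of its mean. The failure probability allows a union bound over all $i\le N$ and $k\le n$.

Part (a) follows by applying this to $\omega^{\otimes4}$, to $\omega^{\otimes2}$, and, conditionally on $\omega_i$, to $\vartheta_{ij}^6$. Here and below the term $j=i$ is negligible.

For (b), we have $N|\langle\omega\rangle|^2=d+N^{-1}\sum_{i\ne j}\omega_i\cdot\omega_j$, and the last term has variance at most $2d$. Next regard $\Phi(\omega)=\omega f(s\omega\cdot x)$ as an element of the Sobolev space $H^1(\mathcal S;L^2)$. The inner product of $\Phi(\omega)$ and $\Phi(\omega')$ is $O(|\omega\cdot\omega'|)$. After centering, the diagonal terms are $O(d)$, and the terms for distinct pairs are uncorrelated with variance $O(d)$. So the centered average has squared norm $O(d/N)$ w.h.p. The $H^1$ norm controls the supremum over $s$.

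For (c), since $\varphi$ is odd, its Hermite expansion gives $|\mathbb E\varphi(s\omega_i\cdot x)\varphi(s\omega_j\cdot x)|\lesssim|\vartheta_{ij}|$. By Cauchy–Schwarz and (a), the square of the left side of (c) is at most $C\|u\|_2^2(N^{-2}\sum_{i,j}\vartheta_{ij}^2)^{1/2}\lesssim d^{-1/2}\|u\|_2^2$.

For (d), since $\varphi'$ is even, its Hermite expansion gives $|\mathsf k_s(\omega_i,\omega_j)|\lesssim d|\vartheta_{ij}|^3$. The first bound follows from (a).

The kernel $\mathsf k_s$ is positive semidefinite, rotation invariant and odd in each argument. It is therefore diagonal on spherical harmonics, and vanishes in even degrees. Its degree one part is $\kappa\,\omega\cdot\omega'$, where $\kappa=d^{-1}\mathbb E[\mathsf k_s\,\omega\cdot\omega']=O(1/d)$. Let $\tilde{\mathsf k}$ be the remaining part and $\tilde{\mathcal K}$ its operator on arrays. Then $P^\perp\mathcal K=P^\perp\tilde{\mathcal K}$ and $\|\tilde{\mathcal K}\|_{2\to\infty}\lesssim d^{-1/2}$.

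On the sphere, $\tilde{\mathsf k}$ is positive semidefinite with trace $O(d)$, and each nonzero eigenvalue has multiplicity at least $cd^3$. Its operator norm is thus $O(d^{-2})$. If $\Phi$ is a feature map for $\tilde{\mathsf k}$, then $\|\tilde{\mathcal K}\|_{2\to2}=\|\langle\Phi\otimes\Phi\rangle\|_{\rm op}$. This is $O(d^{-2})$ by concentration in the Hilbert–Schmidt norm. The second bound now follows from $\|f\|_4^2\le\|f\|_2\|f\|_\infty$ and (9).

Finally, $\mathbb E_{\omega'}[\tilde{\mathsf k}(\omega,\omega')\omega']=0$. Concentration gives $\max_i|N^{-1}\sum_j\tilde{\mathsf k}(\omega_i,\omega_j)\omega_j|\lesssim d^4N^{-1/2}$, which proves the third bound. ∎

**Proof of Lemma 5.** Put $y_i=s\omega_i\cdot x$, $p_i=w_i\cdot x$, $\lambda=\lambda_s(|x|)$ and $\Delta_b(y)=\varphi(y+b)-\varphi(y)$. The function $\Delta_b$ and its first two derivatives are $O(\check b)$, and $|\Delta_b(y)-\varphi'(y)b|\lesssim\check b|b|$. We use (9) and (14) throughout, as well as $\|u\|_4\le1$ and $A^{15/8}\le\rho A^{7/4}$.

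*The output.* Let $e=\hat x-f_s$, so that $r=\lambda x+e$. Write $e=e_++e_-+e_0$, where
$$e_+=v/2+\langle s\omega\varphi'(y)b\rangle,\qquad e_-=\langle w\varphi(p)\rangle-f_s,$$
$$e_0=\langle u\Delta_b(p)\rangle+\big\langle s\omega(\Delta_b(p)-\Delta_b(y))\big\rangle+\big\langle s\omega(\Delta_b(y)-\varphi'(y)b)\big\rangle.$$
We have $\mathbb Ee_+=\mu$ and $\|e_+-\mu\|^2=\langle b\,\mathcal Kb\rangle\lesssim d^{-1/2}A^2$. The function $e_-$ is odd in $x$, and
$$e_-=\big(\langle s\omega\varphi(y)\rangle-f_s\big)+\langle u\varphi(y)\rangle+\big\langle w(\varphi(p)-\varphi(y))\big\rangle.$$
By Lemma 4(b,c) and $\|u_i\cdot x\|=|u_i|/\sqrt d$, we get $\|e_-\|\lesssim\sqrt{d/N}+d^{-1/4}\|u\|_2$. Hölder's inequality gives $\|e_0\|\lesssim\|\check b\|_4(\|u\|_2+\|b\|_2)=O(A^{15/8})$. For small $\delta$ and large $d$, it follows that $\|e\|\lesssim A$, with a constant independent of $L_2$.

*Parts (a) and (b).* We have
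$$F^w_i=-\nabla_w\Psi_s(w_i,b_i)-\mathbb E[\sigma(p_i+b_i)e]-\mathbb E[\varphi'(p_i+b_i)(w_i\cdot e)x].$$
For any scalar function $f$, $|\mathbb E[f(x)x]|\le\|f\|/\sqrt d$. The last term therefore has $\|\cdot\|_4$ norm at most $CA/\sqrt d$. The middle term has modulus at most $\|e\|$.

For the first term, $\nabla_w\Psi_s(w_i,b_i)=\mathbb E[(\varphi(p_i+b_i)+p_i\varphi'(p_i+b_i))\lambda x]$. Replacing $(p_i,b_i)$ by $(y_i,0)$ changes the inner parenthesis by $O((1+|y_i|)(|u_i\cdot x|+\check b_i))$. Hence
$$|\nabla_w\Psi_s(w_i,b_i)-G(s)\omega_i/d|\lesssim|u_i|/d+\check b_i/\sqrt d.$$
This proves (a).

For (b), average over $i$. We have $|\langle\omega\rangle|\le2A$ and $\mathbb Ee=\mu+O(A^{15/8})$. Lemma 4(c), applied to a constant array, gives $\|\langle\sigma(p+b)\rangle-\frac12\|=O(d^{-1/4}+A)$. These estimates prove (b).

*Part (c).* We have $F^b_i=-\partial_b\Psi_s(w_i,b_i)-\mathbb E[\varphi'(p_i+b_i)\,w_i\cdot e]$. By parity, $\partial_b\Psi_s(w_i,b_i)=\mathbb E[\Delta_{b_i}'(p_i)p_i\lambda]$. So the first term equals $q_s(b_i)+O(\check b_i|u_i|)$, and $\|\check b\|_4\|u\|_4=O(\rho A^{7/4})$.

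Replace the second term by $-\mathbb E[\varphi'(y_i)\,s\omega_i\cdot e]$. The error is $O(|u_i|\|e\|+\check b_i\|\omega_i\cdot e\|)$, whose $\|\cdot\|_2$ norm is $O(A^{15/8})$. In the new expectation, $e_-$ contributes exactly zero, because $\varphi'$ is even. The contribution of $e_0$ is $O(A^{15/8})$ in $\|\cdot\|_2$. The contribution of $e_+$ is $-a\,\omega_i\cdot\mu-(\mathcal Kb)_i$.

*Part (d).* Expanding the square,
$$\mathrm{RecErr}=\tfrac12\|\lambda x\|^2+\big\langle\Psi_s(w,b)-\Psi_s(s\omega,0)\big\rangle+\tfrac12\|e\|^2.$$
The first term is $\frac12(m-1)^2+o(1)$, and the last is $\frac12|\mu|^2+O(\rho A^2)+o(1)$. By (8), the $i$th summand of the middle term is $-\frac12q_s'(0)b_i^2+O(\check b_ib_i^2+|u_i|/\sqrt d)$. Finally, $\langle\check b\,b^2\rangle\le2\|\check b\|_2\|\tilde b\|_4^2+2\|z\|_2^2=O(A^3)$.

*Part (e).* By (9), $|\hat x|\le C$, so $|r|\lesssim1+|x|$. Hence $\|U^w\|_4+\|U^b\|_4\lesssim(1+|x|)^2$. Also
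$$|U^b_i-\zeta_s(x)_i|\lesssim\sqrt d\,(1+|x|)^2(|u_i|+\check b_i)+|\omega_i\cdot e(x)|.$$
Taking the $\|\cdot\|_4$ norm and then the second moment gives the claim. ∎

**Proof of Lemma 6.** The functions $\psi$ and $\lambda_s$ are bounded and Lipschitz. By Lemma 4(a) and (9), so is the map $x\mapsto P^\perp\zeta_s(x)$, with values in the norm $\|\cdot\|_4$. The squared weights $\eta^2\Pi_{l+1}^{-2}$ have a sum of order $\eta$.

It follows that $\max_k\|S_k\|_4$, $\|S_n\|_2$ and $\langle S_nf\rangle/\|f\|_2$ are $C\sqrt\eta$-Lipschitz functions of the samples. By Lemma 8(c), their variances are $O(\eta/d)$. The first has second moment $O(\eta)$ by Lemma 8(b), and the third has mean zero.

For the second, Lemma 4(a,b) gives, uniformly in $s$,
$$\mathbb E\|P^\perp\zeta_s\|_2^2=\mathbb E\|\zeta_s\|_2^2-\mathbb E|\langle\omega\zeta_s\rangle|^2+o(1)=(m(s)-1)^2\Big(\mathbb E\,\psi(sg)^2-\big(\mathbb E[g\psi(sg)]\big)^2\Big)+o(1).$$
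This is bounded below on $\mathcal S$, because $\psi$ is not linear. Hence $\mathbb E\|S_n\|_2^2\ge c\eta$, and Chebyshev's inequality proves the claims for $k=n$.

By Lemma 8(b), the maximum of $\|S_n-S_k\|_2^2$ over $\eta k\ge\log\log d$ has expectation $o(\eta)$. This extends the claims to all such $k$. ∎

## 4 Setting with Gaussian initialization

Under Gaussian initialization the neurons have slightly different norms, so their biases grow at slightly different rates. This transfers part of the width seed to the faster modes. We can control the transfer when $\log N\le d^{1/4}$.

### 4.1 Main result

**Theorem 7.** *Fix $r_0\ge4$. There are constants $K,C,c>0$ such that the following holds for Gaussian initialization. If $d^K\le N\le\exp(d^{1/4})$ and $d^K\le1/\epsilon\le e^{d^2}$, then w.h.p. there is a step $k_*$ with*
$$k_*\epsilon\le Cd^{-1}\log N,\qquad \mathrm{RecErr}_{k_*}\le\bar R(0)-c.$$

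At such times the mean field error is $\bar R(0)+o(1)$, since the radii move at bounded speed. With the biases frozen at zero, the same data, activation and initialization satisfy the hypotheses of [Ngu21, Theorem 15].

### 4.2 Proof of Theorem 7

#### Step 0: Preliminaries

Let $\Lambda$ be a standard logistic variable, so that $\mathbb E\Lambda^2=\pi^2/3$, and put $\tau=\Lambda^2/s^2$. Then
$$h(s)=\frac{\mathbb E\,e^{-\tau/2}}{s\sqrt{2\pi}},\qquad s\,(sh')'(s)=\frac{\mathbb E[e^{-\tau/2}(1-4\tau+\tau^2)]}{s\sqrt{2\pi}}.$$
The two integrands are at least $1-\frac12\tau$ and $1-\frac92\tau$ respectively. For $r_0\ge4$, this gives $m(r_0)>1$ and $(sh')'(r_0)>0$.

We use the objects of Section 3 with $s_k\equiv r_0$, and with the shorter horizon $n=\lceil C_0\log N/\eta\rceil$ for a large constant $C_0$. Thus $\eta n\lesssim d^{1/4}$ and $\epsilon n\lesssim d^{-3/4}$. Lemmas 4 and 6 hold for these choices, with the same proofs.

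#### Step 1: Reference neurons

Write $w_i^0=s_i^0\omega_i$ and $\chi_i=\sqrt d\,(s_i^0-r_0)$. Let $\Psi^k$ be the potential (4) with $\lambda^k=\mathbb E\lambda_{s_1^k}$ in place of $\lambda_s$. Define
$$G^k(s)=\omega\cdot\nabla_w\Psi^k(s\omega,0),\qquad s_i^{k+1}=s_i^k-\epsilon G^k(s_i^k),\qquad u_i^k=w_i^k-s_i^k\omega_i.$$

Since $\varphi$ and $\psi$ are bounded and Lipschitz, so is $G^k$, with constants $O(\|\lambda^k\|_\infty)$. By (3), $|\lambda_s|\lesssim1+s^2$, $|\partial_s\lambda_s|\lesssim|s|$ and $|\partial_s^2\lambda_s|\lesssim1$. Inductively, $|s_i^k-s_i^0|\lesssim k\epsilon$. The first two moments of $s_i^0-r_0$ are $O(1/d)$. Taylor's theorem and Gaussian concentration now give
$$\|\lambda^k-\lambda_{r_0}\|_\infty\lesssim d^{-3/4},\qquad \max_{i,k}|s_i^k-r_0|\le d^{-1/3}\quad\text{w.h.p.}$$

Consider the average $\langle G^k(s^k)\omega\rangle$ and the centered average of $s^k\omega\,\varphi(s^k\omega\cdot x)$. At $k=0$ both are $O(\sqrt{d/N})$ w.h.p., by the proof of Lemma 4(b). Their change in one step has expected norm $O(\epsilon\sqrt{d/N})$. Since $\epsilon n\to0$, the bound holds w.h.p. for all $k\le n$. Also $|v_0|=(1+o(1))r_0\sqrt{d/N}$ w.h.p.

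The $\chi_i$ are independent of the $\omega_i$ and have bounded moments, with $\mathbb E\chi\to0$ and $\mathbb E\chi^2\to r_0^2/2$. Apply Chebyshev's inequality to the averages of $\chi\omega^{\otimes2}$, $\chi^2\omega^{\otimes2}$ and $\chi^4\omega^{\otimes4}$. This shows that w.h.p., for all $y$,
$$c|y|\le\|P^\perp(\chi\,\omega\cdot y)\|_2\le\|\chi\,\omega\cdot y\|_4\le C|y|.\tag{23}$$

#### Step 2: The modified drift

The proofs of Lemmas 4(c) and 5 apply with $y_i=s_i^k\omega_i\cdot x$, and with $\lambda^k$ and $G^k(s_i^k)$ in place of $\lambda_s$ and $G(s)$. There are three changes.

First, the mean of $e_+$ becomes $\mu'=v/2+\langle a(s^k)\omega b\rangle=\mu+O(d^{-1/3}A)$. This is absorbed by the errors in Lemma 5(b,d).

Second, the last bound in Lemma 5(e) gains a term $O(d^{-2/3})$. This preserves the bound on $D_k$ in (13).

Third, Lemma 5(c) becomes
$$F^b_i=q_i(b_i)-a(s_i^k)\,\omega_i\cdot\mu'-(\mathcal K'b)_i+O(\rho A^{7/4})\quad\text{in }\|\cdot\|_2.$$
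Here $q_i=-\partial_b\Psi^k(s_i^k\omega,\cdot)$ satisfies (8) with $s=r_0$, and $\mathcal K'$ is $\mathcal K$ with the individual radii. By the Hermite expansion, the two kernels differ by $O(d^{-1/3}\cdot d|\vartheta_{ij}|^3)$. Hence $\|\mathcal K'-\mathcal K\|_{2\to\infty}\lesssim d^{-5/6}$. In particular, (15) remains valid.

Add $\eta P^\perp\mathcal E^k$ to the right side of (11), where
$$\mathcal E_i^k=(q_i'(0)-\gamma_0)\tilde b_i-\big(a(s_i^k)-a(r_0)\big)\,\omega_i\cdot\mu'-\big((\mathcal K'-\mathcal K)b\big)_i.$$
Then (20) holds with $q_i$ in place of $q$, and the bound on $z$ is unchanged.

Expanding in $s_i^0-r_0$, we obtain, in the norm $\|\cdot\|_4$,
$$\mathcal E^k=d^{-1/2}\chi\,\omega\cdot\big(\gamma^\star\beta_k-a'(r_0)\mu_k\big)+O\big(d^{-1/3}\|\xi^k\|_4+d^{-2/3}A_k\big).\tag{24}$$
The coefficient $\gamma^\star$ is the derivative of $-\partial_b^2\Psi_{r_0}(s\omega,0)$ at $s=r_0$. It converges to $-(m(r_0)-1)(sh')'(r_0)$, which is nonzero by Step 0.

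#### Step 3: Transfer of the seed

Take $B_0=\sqrt\eta+N^{-1/2}$ and $A_0=2r_0\sqrt d\,B_0$. Define $A_k$ and $k_*$ as before. Since $\eta^2n\lesssim\eta d^{1/4}$, (13) holds w.h.p. In Step 2 of Section 3.2, only the estimate of $\xi$ needs to be redone.

Write $\underline v=\sum_{l<k}\eta\,\Pi_{l+1}^{-1}v_l$, and similarly for $\beta$, $\mu$ and $Z$. By (17),
$$A_l/\Pi_l\le A_0e^{-c\eta l}+B_0,\qquad\text{and also}\qquad \eta nB_0=o(A_0).\tag{25}$$
Since $|v_l|,|\beta_l|\le4A_l$, these sums are at most $CA_0$. Insert (24) into the argument for (19). Using (23) and $d^{-1/3}\eta n\to0$, we obtain by induction, in $\|\cdot\|_4$,
$$\xi^k/\Pi_k=S_k+d^{-1/2}P^\perp\big[\chi\,\omega\cdot(\gamma^\star\underline\beta-a'(r_0)\underline\mu)\big]+o(B_0).\tag{26}$$
Thus $\|\xi^k\|_4\le CB_k$, with $C$ independent of $L_1$ and $L_2$, and step $k_*$ is good. For $C_0$ large we have $B_n\ge1$, so $k_*<n$ and $A_{k_*}\in[\delta,2\delta]$. As before, $\eta k_*\ge cK\log d$.

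Now let $k=k_*$. Multiply (15) at step $l$ by $\Pi_{l+1}^{-1}$ and sum by parts. The errors are $o(A_0)$ by (25), because $\rho_l=o(1)$ for $\eta l\le\log\log d$. With $\gamma$, $a$ and $H$ evaluated at $r_0$, we get
$$(\gamma I-H)\,\underline Z=(v_0,0)+o(A_0).$$
The second row gives $\underline\mu=o(A_0)$. The first row then gives $\underline v=v_0/\gamma+o(A_0)$. Hence $\underline\beta=-v_0/(2a\gamma)+o(A_0)$, and (26) becomes
$$\xi^{k_*}/\Pi_{k_*}=S_{k_*}-\frac{\gamma^\star}{2a\gamma\sqrt d}\,P^\perp(\chi\,\omega\cdot v_0)+o(B_0).$$

By (23), the second term has $\|\cdot\|_2$ norm of order $N^{-1/2}$. It is determined by the initialization, so by Lemma 6 it is asymptotically orthogonal to $S_{k_*}$. Therefore $\|\xi^{k_*}\|_2\ge cB_{k_*}$.

Since $B_0\ge cd^{-2}A_0$, Step 4 of Section 3.2 now applies without change and proves the theorem. ∎

## Appendix A. Technical lemmas

**Lemma 8.** *The following standard inequalities hold.*

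*(a) [Pin94, Theorem 3.5] Let $X_1,\dots,X_N$ be independent centered vectors in a Hilbert space, each of norm at most $R$. Then $\mathbb P\{|\langle X\rangle|\ge tR/\sqrt N\}\le2e^{-t^2/2}$.*

*(b) [Pis75, with Doob's inequality] Let $M$ be a martingale of scalar or vector arrays with $M_0=0$, and let $p\in\{2,4\}$. Then $\mathbb E\max_k\|M_k\|_p^2\le C\sum_k\mathbb E\|M_{k+1}-M_k\|_p^2$, with an absolute constant $C$.*

*(c) (Gaussian Poincaré inequality) An $L$-Lipschitz function of independent $\mathsf N(0,1/d)$ variables has variance at most $L^2/d$.*
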